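# Tight Query Bounds for Bilinear Form Estimation and Sampling using Inner Product Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An inner product (IP) query to an unknown $n\times n$ matrix $A$ with entries in $\{0,\dots,\rho\}$ returns the inner product of one row or column with a non-negative vector. Bishnu, Ghosh, Mishra and Paraashar used these queries to estimate $x^TAy$ and to sample its terms. Their bounds are tight for worst-case vectors, up to factors polynomial in $\log n$ and $1/\epsilon$. We prove the following.

(i) For *every* pair of non-negative vectors $x,y$, we determine the query complexity of $(1\pm\epsilon)$-estimation with failure probability $\delta$, up to a universal constant factor and an additive $O(\log(1/\delta))$. For the sum of all entries, promised to be at least $m/2$ with $1\le m\le c\rho n^2$ and $c$ a small constant, it is
$$\Theta\left(\min\left\{n,\ n\sqrt{\frac{\rho}{m}}\left(\frac{\sqrt{\log(1/\delta)}}{\epsilon}+\frac{\log(1/\delta)}{\sqrt\epsilon}\right)\right\}\right).$$
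The same bound, with $\rho=1$, holds for edge counting with full neighborhood queries. The algorithm uses query vectors with large coordinates, and we do not bound its running time. It extends to signed inputs with error $\epsilon|x|^T|A||y|$.

(ii) For constant $\delta$ and a known lower bound on $x^TAy$, non-adaptive queries suffice. Their vectors are Boolean if $x,y$ are. For small $\epsilon$ and $\delta$, adaptivity can be necessary.

(iii) For non-negative inputs and a constant-factor estimate of $x^TAy$, we give an exact sampler. Its expected query cost matches, for every $x,y$, a lower bound for approximate sampling, up to multiplicative and additive constants.

## 1 Introduction

Suppose that a matrix $A$ can be inspected one row or column at a time, and that we want the value of $x^TAy$ for two known vectors. When $A$ is an adjacency matrix and $x=y$ indicates a set of vertices, this amounts to counting the edges of an induced subgraph.

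Bishnu, Ghosh, Mishra and Paraashar [BGMP] studied this problem for non-negative integer inputs with $A_{ij}\le\rho$, $x_i\le\gamma_1$ and $y_j\le\gamma_2$. Their main theorem gives algorithms for estimation and almost uniform sampling with
$$\widetilde O\left(\frac{\sqrt{\rho\gamma_1\gamma_2}\,(\mathrm{nnz}(x)+\mathrm{nnz}(y))}{\sqrt{x^TAy}}\right)\tag{1}$$
queries. Here nnz counts non-zero coordinates. For estimation, $\widetilde O$ hides $\epsilon^{-4.5}$ and logarithms. Their lower bound is proved for vectors with equal coordinates and does not grow with $1/\epsilon$. We determine the dependence on the vectors, the accuracy and the confidence together.

**Notations.** We write $[[\rho]]=\{0,\dots,\rho\}$. Absolute values of vectors and matrices are entrywise. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The diagonal matrix with diagonal $p$ is $D_p$. Throughout, $\epsilon\in(0,1/2]$, $\delta\in(0,1/3]$ and $L=\lceil\ln(1/\delta)\rceil$. All hidden constants are universal. Only queries are counted.

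### 1.1 The Inner Product oracle

Let $A$ be an $n\times n$ integer matrix with $|A_{ij}|\le\rho$. As in [BGMP], an IP query specifies a row or a column, which we call a *line*, and an arbitrary non-negative vector $v\in\mathbb R^n$. The answer is their inner product.

The answer for $v_j=(2\rho+1)^{j-1}$ determines the whole line. On adjacency matrices, IP queries are therefore equivalent to the *full neighborhood* queries of Tětek and Thorup [TT]. Restricting to $v\in\{0,1\}^n$ gives *induced degree* queries, which count the neighbors of a vertex in a given set. Our algorithms read whole lines, except in Theorem 1.3(a). All our lower bounds allow whole lines to be read.

### 1.2 Problems, results and organization

Put $m^*=|x|^T|A||y|$. For non-negative inputs, $m^*=x^TAy$.

> **Bilinear Form Estimation (BFE)**
> **Input:** $x,y\in\mathbb R^n$, parameters $\rho,\epsilon,\delta$, and IP access to $A$.
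> **Output:** With probability at least $1-\delta$, a number within $\epsilon m^*$ of $x^TAy$.

> **Entry Sampling**
> **Input:** Non-negative $x,y$, the bound $\rho$, and IP access to $A\in[[\rho]]^{n\times n}$ with $m^*>0$.
> **Output:** A pair $(i,j)$, drawn with probability $x_iA_{ij}y_j/m^*$.

Order the rows and columns so that $|x_i|$ and $|y_j|$ are non-increasing. Define
$$X_k=\sum_{i>k}|x_i|,\qquad Y_k=\sum_{j>k}|y_j|,\qquad W_k=\rho X_kY_k,$$
$$\mathcal E_k(m)=\frac{\sqrt{L\,W_k\min\{m,W_k\}}}{k}+\frac{L^2W_k}{k^2},\qquad K(m)=\min\{k\ge L:\ \mathcal E_k(m)\le\epsilon m\},$$
where $k$ ranges over the integers.

**Theorem 1.1 (Main theorem).**

(a) There is an algorithm for BFE, given no information about $m^*$, that with probability at least $1-\delta$ is correct and makes $O(K(m^*))$ IP queries.

(b) Let $x,y$ be non-negative, and let $m=x^TA^0y>0$ for some $A^0\in[[\rho]]^{n\times n}$. Let $Q$ be the least worst-case number of IP queries that solves BFE for these vectors on all $A\in[[\rho]]^{n\times n}$ with $x^TAy\ge m/2$. Then $Q+L=\Theta(K(m))$.

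Since $W_k\le W_0$, for $0<m\le W_0$ we have
$$K(m)=O\left(\sqrt{\frac{\rho\|x\|_1\|y\|_1}{m}}\left(\frac{\sqrt L}{\epsilon}+\frac L{\sqrt\epsilon}\right)\right).\tag{2}$$
This can be polynomially smaller than (1) even for constant $\epsilon$ and $\delta$. For example, let $\rho=1$, $y=\mathbf 1$, $m=n$, and let $x$ indicate $\sqrt n$ rows. Then (1) is $\widetilde O(n^{1/2})$, whereas $Q=\Theta(n^{1/4})$.

Below, $c_0>0$ is a sufficiently small universal constant.

**Corollary 1.2.** For $x=y=\mathbf 1$ and every integer $1\le m\le c_0\rho n^2$,
$$Q=\Theta\left(\min\left\{n,\ n\sqrt{\frac\rho m}\left(\frac{\sqrt L}\epsilon+\frac L{\sqrt\epsilon}\right)\right\}\right).$$
With $\rho=1$, this is also the complexity of edge counting with full neighborhood queries, in graphs on $n$ known vertices with at least $m/2$ edges.

**Theorem 1.3 (Non-adaptive queries).**

(a) Given $0<m\le m^*$, BFE with $\delta=1/3$ can be solved with $O(K(m))$ non-adaptive IP queries. If $x,y\in\{0,1\}^n$, all query vectors are in $\{0,1\}^n$. In particular, if a vertex set $S$ induces at least $m$ edges, then $O(|S|/(\epsilon\sqrt m))$ non-adaptive induced degree queries estimate their number.

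(b) In the matrix problem of Corollary 1.2, suppose that $\rho=1$, $\sqrt m/n\le\epsilon\le c_0$ and $L\le\epsilon\sqrt m$. Then the non-adaptive query complexity is $\Theta(nL/(\epsilon\sqrt m))$.

In the range of (b), adaptivity thus saves a factor of order $\min\{\sqrt L,\epsilon^{-1/2}\}$.

**Theorem 1.4 (Sampling).** Let $K_0(m)=\min\{k\ge1:W_k\le k^2m\}$.

(a) Given $m$ with $m\le m^*\le3m$, Entry Sampling can be solved exactly with $O(K_0(m^*))$ expected IP queries. Such an $m$ can be found within $O(K_0(m^*))$ queries with probability $0.99$.

(b) Let $x,y,m$ be as in Theorem 1.1(b). Suppose an algorithm makes at most $Q_0$ queries, and its output is within total variation distance $2/3$ of the target whenever $x^TAy\ge m/2$. Then $Q_0+1=\Omega(K_0(m))$.

| Source | Failure probability | Upper bound | Lower bound |
|---|---|---|---|
| [BGMP] | constant | $\frac{n}{\epsilon^{4.5}\sqrt m}$, times logarithms | $\frac n{\sqrt m}$ |
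| [TT] | constant | $\frac n{\epsilon\sqrt m}+\frac1{\epsilon^2}$, times logarithms | $\frac n{\epsilon\sqrt m}$, for $\epsilon\ge\frac{\sqrt m}n$ |
| Corollary 1.2 | any $\delta\le1/3$ | $\frac n{\sqrt m}\left(\frac{\sqrt L}\epsilon+\frac L{\sqrt\epsilon}\right)$ | the same, for $m\le c_0n^2$ |

*Table 1: Counting edges with IP queries. Constants are omitted, and every bound is capped at $n$.*

Section 2 discusses earlier work. Section 3 gives the algorithms and Section 4 the lower bounds. Appendix A states the probability results that we use.

## 2 Comparison with earlier work and other query oracles

Sublinear edge counting began with Feige [F], who used degree queries, and Goldreich and Ron [GR], who added neighbor queries. Stronger oracles, such as independent set queries combined with local queries [AHL], lead to different bounds. The closest results for graphs are those of Tětek and Thorup in Table 1. Their algorithm needs only hash-ordered access to neighborhoods, which is weaker than full access.

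Our starting point is the debiased estimator of Gopalan, Meka, Raghavendra, Singhal and Wigderson [GMRSW]. In a communication setting, they use it to estimate the mean of a bounded function under a product distribution, to additive error $\epsilon$, from $O(1/\epsilon)$ samples. Lemma 3.2 is their variance calculation with the second moment retained, and Theorem 1.3(a) is a short consequence of it.

Taking medians of this estimator multiplies the cost by $L$. By Theorem 1.3(b), no non-adaptive method avoids that loss in general. The main new ingredients here are an adaptive spectral approximation with failure probability $O(e^{-L})$ (Lemma 3.3) and a lower bound for each fixed pair of vectors.

The spectral approximation builds on length-squared sampling [FKV, RV], with lengths estimated in a first pass as in [KS]. We combine it with the mean estimator of Lugosi and Mendelson [LM]. Hiding a dense block to prove a lower bound goes back to [GR]. Our sampler adapts to general weights the light/heavy method of Eden and Rosenbaum [ER] and the Bernoulli factory correction of Eden, Narayanan and Tětek [ENT].

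## 3 Estimating a bilinear form and sampling its terms

We first treat a normalized problem. Let $p,q$ be known probability vectors with positive coordinates. Let $f$ be an unknown matrix with entries in $[-1,1]$, one line of which can be read per query. Put
$$\mu(f)=p^Tfq,\qquad F=D_p^{1/2}fD_q^{1/2},\qquad \nu=\|F\|_F^2=\sum_{i,j}p_iq_jf_{ij}^2\le1.$$

**Theorem 3.1.** For integers $k\ge L\ge1$, there is an algorithm that makes $O(k)$ queries and, with probability at least $1-e^{-L}/2$, estimates $\mu(f)$ within
$$\frac{\sqrt{\nu L}}k+\frac{L^2}{k^2}.$$
It does not need to know $\nu$.

**Reduction to the normalized problem.** Fix $k$. The *head* of $A$ consists of the entries in the first $k$ rows or the first $k$ columns, and $2k$ queries read it. If $W_k=0$, no other entry matters. Otherwise, for $i,j>k$ with $x_i,y_j\ne0$, put
$$p_i=|x_i|/X_k,\qquad q_j=|y_j|/Y_k,\qquad f_{ij}=\mathrm{sign}(x_iy_j)A_{ij}/\rho.$$
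Then
$$x^TAy=(\text{contribution of the head})+W_k\,\mu(f),\qquad W_k\nu\le\min\{m^*,W_k\}.\tag{3}$$
So Theorem 3.1 estimates $x^TAy$ within $\mathcal E_k(m^*)$.

The quantity $\mathcal E_k(m)$ is non-increasing in $k$, and $\mathcal E_k(m)/m$ is non-increasing in $m$. Hence $K$ is non-increasing. Also,
$$\mathcal E_{2k}(m/2)\le\mathcal E_k(m)/2,\qquad\text{so}\qquad K(m/2)\le2K(m).\tag{4}$$

### 3.1 A non-adaptive algorithm

Let $\hat p$ and $\hat q$ be the empirical distributions of $t$ independent samples from $p$ and $t$ from $q$. Define
$$Z(f)=\hat p^Tfq+p^Tf\hat q-\hat p^Tf\hat q.$$
This depends only on the sampled lines.

**Lemma 3.2 (cf. [GMRSW]).** $\mathbb EZ(f)=\mu(f)$ and $\mathrm{Var}\,Z(f)\le\nu/t^2$.

*Proof.* We have $\mu(f)-Z(f)=(\hat p-p)^Tf(\hat q-q)$. The two random vectors are independent and centered, with covariance matrices $C_p\preceq D_p/t$ and $C_q\preceq D_q/t$. So the error has mean zero and second moment
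$$\mathrm{tr}(C_pfC_qf^T)\le\mathrm{tr}(D_pfD_qf^T)/t^2=\nu/t^2.\qquad\square$$

*Proof of Theorem 1.3(a).* Take $k=K(m)$ and $t=2k$. Compute the contribution of the head by querying the first $k$ rows against $y$, and the first $k$ columns against $x$ with its first $k$ coordinates zeroed. Computing $Z(f)$ takes $3t$ more inner products. A signed query vector is the difference of two non-negative ones.

By (3), the standard deviation of $W_kZ(f)$ is at most $\mathcal E_k(m^*)/2\le\epsilon m^*/2$. Chebyshev's inequality gives the guarantee.

If $x,y$ are Boolean, then $p,q$ are uniform. In that case sample without replacement, taking the whole support if it has at most $t$ elements. The covariance bounds still hold, and every query vector is a multiple of a Boolean vector. For induced subgraphs, let $x=y$ indicate $S$ and use (2). $\square$

### 3.2 Algorithm for spectral approximation

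Put $\theta=L/k\le1$. In this subsection we are given a number $\bar\nu\ge\nu+\theta^2$, and we set
$$\lambda^2=\bar\nu/L+\theta^2.$$

**Lemma 3.3.** With $O(k)$ queries one can find a matrix $G$ such that, with probability $1-O(e^{-L})$,
$$\|F-G\|=O(\lambda)\qquad\text{and}\qquad\|F-G\|_F\le2\sqrt{\bar\nu}.$$

A suitable sample of $O(k)$ rows approximately spans $F$ with constant probability. We draw $L$ such samples without reading them. A single sample of columns then tests all of them, and we read only the row sample that is selected. The test may overlook errors on a small set of columns, so we repeat the procedure on the transpose and reconcile the two answers.

Call $\Pi$ a *selector* if it has $O(k)$ rows, each a multiple of a standard basis vector. Then $\Pi F$ can be read with $O(k)$ queries.

**Claim 3.4.** With $12k$ column queries one can produce selectors $\Pi_1,\dots,\Pi_L$ such that, with probability $1-O(e^{-L})$:

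(i) $\|\Pi_cF\|_F^2\le19\bar\nu$ for every $c$;

(ii) $\|F-M\Pi_cF\|\le2\lambda$ for some $c$ and some matrix $M$ with $\|M\|\le\sqrt2$.

*Proof.* Let $s_i=\sum_jq_jf_{ij}^2$. Read $12k$ columns drawn independently from $q$, and let $\hat s_i$ be the average of $f_{ij}^2$ over them. Put
$$\Gamma=\sum_ip_i(\hat s_i+\theta),\qquad d_i=p_i(\hat s_i+\theta)/\Gamma.$$

Call row $i$ *exceptional* if $s_i>2(\hat s_i+\theta)$. This requires $s_i>2\theta$ and $\hat s_i<s_i/2$, so by Fact A.1(a) it has probability at most $e^{-3L}$. By Markov's inequality, except with probability $e^{-L}$,
$$\sum_{i\text{ exceptional}}p_is_i\le e^{-2L}\bar\nu\le\lambda^2.\tag{5}$$
Next, $\Gamma-\theta$ is an average of $12k$ independent $[0,1]$ variables with mean $\nu$. By Fact A.1(b), $\Gamma\le2(\bar\nu+\theta)$ except with probability $e^{-L}$.

Fix a column sample for which both events hold. Every non-exceptional row then satisfies
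$$\|F_{i*}\|^2/d_i=p_is_i/d_i\le2\Gamma\le b:=4(\bar\nu+\theta).\tag{6}$$
Let $h$ be a sufficiently large constant multiple of $k$. Draw $I_1,\dots,I_h$ independently from $d$, and let $\Pi$ have rows $e_{I_a}^T/\sqrt{hd_{I_a}}$. The selectors are $L$ independent copies of $\Pi$.

(i) The quantity $\|\Pi F\|_F^2$ is the average of the numbers $p_{I_a}s_{I_a}/d_{I_a}$. By (6) and Fact A.1(b), non-exceptional rows contribute at most $2\nu+2b\theta\le18\bar\nu$, except with probability $e^{-2L}$. By (5) and Markov's inequality, exceptional rows contribute at most $\bar\nu$, except with probability $e^{-2L}$. A union bound over the $L$ copies proves (i).

(ii) Let $F'$ be $F$ with its exceptional rows zeroed. By (5), $\|F-F'\|\le\lambda$. Put $\Sigma=F'^TF'$ and
$$\zeta_a=(\Sigma+\lambda^2I)^{-1/2}(F'_{I_a*})^T/\sqrt{d_{I_a}}.$$
Then $\mathbb E\zeta_a\zeta_a^T\preceq I$. Its trace is at most $\nu/\lambda^2\le R:=\min\{L,\theta^{-2}\}$. By (6), $\|\zeta_a\|^2\le b/\lambda^2\le\beta:=4(L+1/\theta)$. Using both bounds in the definition of $R$,
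$$\beta\ln(2+R)\le4L\ln(2+\theta^{-2})+4\theta^{-1}\ln(2+L)=O(L/\theta)=O(k).$$
So Fact A.2 applies. With probability at least $2/3$,
$$(\Pi F')^T(\Pi F')\succeq\Sigma-\tfrac12(\Sigma+\lambda^2I).$$
Equivalently, $\|F'v\|^2\le2\|\Pi F'v\|^2+\lambda^2\|v\|^2$ for all $v$.

The linear map $(\sqrt2\,\Pi F'v,\lambda v)\mapsto F'v$ is then a contraction. Extending it by zero on the orthogonal complement of its domain gives
$$F'=\sqrt2M_1\Pi F'+\lambda M_2,\qquad\|M_1\|,\|M_2\|\le1.$$
We have $\Pi F'=D\Pi F$ for a diagonal $0/1$ matrix $D$. So $M=\sqrt2M_1D$ satisfies (ii). All $L$ copies fail with probability at most $3^{-L}$. $\square$

To test the selectors we use a truncated norm. Put $T=\lambda^2/\theta$, and draw fresh columns $J_1,\dots,J_k$ independently from $q$. For a vector $z$ indexed by the columns, define
$$\Phi(z)^2=\sum_jq_j\min\{z_j^2/q_j,\,T\},\qquad\hat\Phi(z)^2=\frac1k\sum_{r=1}^k\min\{z_{J_r}^2/q_{J_r},\,T\}.$$
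The function $\Phi$ is even, satisfies the triangle inequality, and obeys $\Phi(z)\le\|z\|$.

**Claim 3.5.** There are constants $C_1,C_2$ with the following property. Fix a matrix $B$, with the same column set as $F$, such that $\|B\|_F^2\le20\bar\nu$. With probability at least $1-2e^{-2L}$, all $w$ with $\|w\|\le2$ satisfy
$$\Phi(B^Tw)\le2\lambda\ \Longrightarrow\ \hat\Phi(B^Tw)\le C_1\lambda,\qquad\hat\Phi(B^Tw)\le C_1\lambda\ \Longrightarrow\ \Phi(B^Tw)\le C_2\lambda.$$

*Proof.* For $a\ge1$, let $\Delta_a$ be the supremum of $|\hat\Phi(B^Tw)^2-\Phi(B^Tw)^2|$ over all $\|w\|\le2$ with $\Phi(B^Tw)\le a\lambda$.

The function $t\mapsto\min\{t^2,T\}$ is $2\sqrt T$-Lipschitz and vanishes at zero. By Fact A.3(a), applied to the vectors $B_{*J_r}/\sqrt{q_{J_r}}$,
$$\mathbb E\Delta_a=O\big(\sqrt{T/k}\,\|B\|_F\big)=O\big(\lambda\sqrt{\bar\nu/L}\big)=O(\lambda^2).$$
The functions being averaged lie in $[0,T]$ and have variance at most $Ta^2\lambda^2$. Since $TL/k=\lambda^2$, Fact A.3(b) gives $\Delta_a\le Ca\lambda^2$ except with probability $e^{-2L}$, where $C$ is universal.

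Taking $a=2$ gives the first implication, with $C_1^2=4+2C$. For the second, take $a=C_2$ with $C_2^2-CC_2>C_1^2$. If $\Phi(B^Tw)>C_2\lambda$, scale $w$ down until equality holds. The scaled vector has $\hat\Phi>C_1\lambda$. Scaling down does not increase $\hat\Phi$, so the same is true of $w$. $\square$

*Proof of Lemma 3.3.* Produce the selectors of Claim 3.4, and then read the columns $J_1,\dots,J_k$. Choose any $c$ and any $M$ with $\|M\|\le\sqrt2$ such that
$$\hat\Phi\big((F-M\Pi_cF)^Tu\big)\le C_1\lambda\quad\text{for all unit vectors }u.\tag{7}$$
Condition (7) depends only on the columns just read, so this choice costs no queries. Now read $\Pi_cF$, and put $F_1=M\Pi_cF$. Whenever a required choice does not exist, the algorithm returns $G=0$.

For the analysis, apply Claim 3.5 to each of the $L$ stacked matrices $B_c=\binom{F}{\Pi_cF}$. They are independent of $J_1,\dots,J_k$, and $\|B_c\|_F^2\le20\bar\nu$ by Claim 3.4(i). The total failure probability is $O(e^{-L})$. Note that
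$$(F-M\Pi_cF)^Tu=B_c^Tw,\qquad w=(u,-M^Tu),\qquad\|w\|\le\sqrt3.$$
By Claim 3.4(ii) and the first implication, some pair satisfies (7). By the second implication, whichever pair is chosen gives
$$\Phi\big((F-F_1)^Tu\big)\le C_2\lambda\quad\text{for all unit }u.\tag{8}$$
Define $\Psi$ like $\Phi$, with $p$ in place of $q$. Running the same procedure on the transpose gives $F_2$ with
$$\Psi\big((F-F_2)v\big)\le C_2\lambda\quad\text{for all unit }v.\tag{9}$$

Output any $G$ such that $|G_{ij}|\le\sqrt{p_iq_j}$, $\|G\|_F^2\le\bar\nu$, and (8) and (9) hold with $G$ in place of $F$. One exists, because $F$ qualifies. The Frobenius bound is immediate.

Let $H=F-G$ and $\sigma=\|H\|$. Take unit vectors with $Hv=\sigma u$ and $H^Tu=\sigma v$. With $a=2C_2$, the triangle inequality gives $\Phi(\sigma v)\le a\lambda$ and $\Psi(\sigma u)\le a\lambda$. Let
$$\mathcal I=\{i:\sigma^2u_i^2>p_iT\},\qquad\mathcal J=\{j:\sigma^2v_j^2>q_jT\}.$$
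Since $\Phi(\sigma v)^2=Tq(\mathcal J)+\sigma^2\|v_{\mathcal J^c}\|^2$, we get $q(\mathcal J)\le a^2\theta$ and $\sigma\|v_{\mathcal J^c}\|\le a\lambda$. The same bounds hold for $p(\mathcal I)$ and $\sigma\|u_{\mathcal I^c}\|$.

The $\mathcal I\times\mathcal J$ block of $H$ has Frobenius norm at most $2\sqrt{p(\mathcal I)q(\mathcal J)}$. Hence
$$\sigma=u^THv\le u_{\mathcal I}^THv_{\mathcal J}+\sigma\|u_{\mathcal I^c}\|+\sigma\|v_{\mathcal J^c}\|\le2a^2\theta+2a\lambda=O(\lambda).\qquad\square$$

### 3.3 Proof of Theorem 3.1

**Finding $\bar\nu$.** Apply Lemma 3.2 to the matrix $(f_{ij}^2)$ with $t=\lceil4/\theta\rceil$. The estimator has mean $\nu$ and variance at most $\nu\theta^2/16$. Let $\tilde Z$ be the median of $2L+1$ copies, which cost $O(k)$ queries. By Chebyshev's inequality and Fact A.1(c), except with probability $e^{-L}$,
$$|\tilde Z-\nu|\le\theta\sqrt\nu\le(\nu+\theta^2)/2.$$
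Then $\bar\nu=2\tilde Z+2\theta^2$ lies between $\nu+\theta^2$ and $3(\nu+\theta^2)$.

**Estimating the residual.** Obtain $G$ from Lemma 3.3. Put $H=F-G$ and $\xi=H\sqrt q$, with square roots taken coordinatewise.

For $J\sim q$, one column query gives the vector $H_{*J}/\sqrt{q_J}$. Its mean is $\xi$ and its second moment matrix is $HH^T$. By Fact A.4, $O(k)$ fresh columns give $\hat\xi$ with
$$\|\hat\xi-\xi\|=O\big(\|H\|_F/\sqrt k+\|H\|\sqrt\theta\big)=O(\lambda\sqrt\theta).$$
Now write
$$\mu(f)=\sqrt p^{\,T}G\sqrt q+\sqrt p^{\,T}\hat\xi+\sqrt p^{\,T}(\xi-\hat\xi).$$
The first two terms are known. For $I\sim p$, one row query gives $(\xi_I-\hat\xi_I)/\sqrt{p_I}$. Its mean is the third term, and its second moment is $\|\xi-\hat\xi\|^2$. By Fact A.4 in dimension one, $O(k)$ fresh rows estimate the third term within
$$O\big(\sqrt\theta\,\|\xi-\hat\xi\|\big)=O(\theta\lambda)=O\big(\sqrt{\nu L}/k+L^2/k^2\big).$$

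The total failure probability is $O(e^{-L})$. To obtain the stated constants, multiply $L$ by a large constant, and then $k$ by a larger one. $\square$

### 3.4 Proof of Theorem 1.1(a): choosing $k$ without knowing $m^*$

For $k\ge L$, let $m_k$ be the least $m\ge0$ with $\mathcal E_k(m)\le\epsilon m$. Thus $m_k\le m^*$ exactly when $k\ge K(m^*)$. We have $m_k\ge L^2W_k/k^2$, and $m_{2k}\le m_k/2$ by (4).

Try the levels $k=L,2L,4L,\dots$ in turn. At level $k$:

1. Read the head. If $W_k=0$, return the exact answer.
2. Estimate $m^*$ by adding $W_kZ(|f|)$, with $t=10k/L$, to the head's contribution to $m^*$. Take the median of $2L+1$ such estimates.
3. If the median is at least $2m_k$, stop and answer using (3) and Theorem 3.1.

Level $k$ costs $O(k)$ queries. By (3), each estimate in step 2 is unbiased and has variance at most $W_km^*/t^2\le m_km^*/100$.

Suppose $m_k>m^*$. One estimate reaches $2m_k$ with probability at most $m^*/(100m_k)$. The median does so with probability at most $(m^*/(25m_k))^{L+1}$. Since $m_k$ at least halves at each level, these probabilities sum to at most $2\cdot25^{-L-1}$.

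The first level with $m_k\le m^*/4$ has $k\le8K(m^*)$. If step 2 is reached at that level, one estimate is below $2m_k$ with probability at most $1/100$. So the algorithm passes this level with probability at most $25^{-L-1}$.

Except with probability $3\cdot25^{-L-1}\le e^{-L}/2$, the algorithm therefore stops with $K(m^*)\le k\le8K(m^*)$. It has then made $O(K(m^*))$ queries. Except with further probability $e^{-L}/2$, its error is at most $\mathcal E_k(m^*)\le\epsilon m^*$. $\square$

### 3.5 Algorithm for exact sampling

*Proof of Theorem 1.4(a).* For $\epsilon=1/2$ and $\delta=0.01$ we have $K(m^*)=O(K_0(m^*))$. Two thirds of the estimate from Theorem 1.1(a) is a suitable $m$.

Given $m$, take $k=K_0(m)\le2K_0(m^*)$. Read the head, and let $m_H\le3m$ be its contribution. If $W_k=0$, sample from the head directly.

Otherwise put $\tau=2\sqrt{3m/W_k}$, so that $\mu(f)\le\tau^2/4$. Call row $i$ *light* if $r_i=\sum_jq_jf_{ij}\le\tau$, and *heavy* otherwise. Classify the columns symmetrically. The heavy columns have $q$-mass at most $\tau/4$. So each heavy row has
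$$h_i:=\frac1{r_i}\sum_{j\text{ light}}q_jf_{ij}\ge\frac34.$$

Once row $i$ has been read, a coin of bias $1-h_i$ costs one query: draw $j$ with probability $q_jf_{ij}/r_i$ and test whether it is heavy. Fact A.5 then gives coins of bias $2(1-h_i)$. Draw $t\ge0$ with probability $2^{-t-1}$, and accept if $t$ such coins all show heads. This accepts with probability $1/(2h_i)$, at $O(1)$ expected cost.

A *trial* takes one of two branches. It fails in every case not listed.

* With probability $1/3$, draw $i\sim p$. If $i$ is light, output $(i,j)$ with probability $q_jf_{ij}/\tau$ for each $j$.
* With probability $2/3$, draw $j'\sim q$. If $j'$ is light, move to row $i$ with probability $p_if_{ij'}/\tau$ for each $i$. If $i$ is heavy, accept it with probability $1/(2h_i)$, and then output $(i,j)$ with probability $q_jf_{ij}/r_i$.

The second branch reaches a heavy row $i$ with probability $p_ir_ih_i/\tau$. Thus a trial outputs each pair outside the head, in a light or a heavy row, with probability
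$$\frac{p_iq_jf_{ij}}{3\tau}=\frac{x_iA_{ij}y_j}{3\tau W_k}.$$

Put $\Lambda=m_H+3\tau W_k=O(km)$. In each round, sample from the head with probability $m_H/\Lambda$, and otherwise run a trial. A round outputs every pair with probability $x_iA_{ij}y_j/\Lambda$. The first output is therefore exactly distributed, and it takes $\Lambda/m^*=O(k)$ rounds in expectation. $\square$

## 4 Lower bounds

For estimation, we first replace the algorithm by the median of a constant number of independent runs. The median of $2s+1$ runs fails with probability at most $(4\delta(1-\delta))^s=\delta^{\Omega(s)}$. So, at a constant factor in cost, we may assume that the failure probability is below $100^{-L}$. This preserves non-adaptivity.

A *grid* consists of disjoint groups of rows and disjoint groups of columns. A *cell* is the product of a row group and a column group. To *fill* a cell is to change its entries from $0$ to $\rho$. The *weight* of the cell is the resulting increase in $x^TAy$. A query meets at most one row or one column of cells, and we reveal all those cells to the algorithm.

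**Lemma 4.1.** Let $x,y,m$ be as in Theorem 1.1(b). Suppose $W_k>0$, and let $N$ be an integer with $1\le N\le k/4$. There is a $2N\times2N$ grid in which every cell has weight at least
$$w=W_k/(64N^2).$$
There is also a *background* matrix in $[[\rho]]^{n\times n}$ that vanishes on the grid and has value in $[m/2,m]$.

*Proof.* Put $\alpha=X_k/(8N)$. We find $4N$ disjoint row groups, each of $x$-mass at least $\alpha$. If $x_k\ge\alpha$, take singletons among the first $k$ rows. Otherwise all later coordinates are below $\alpha$. Grouping them greedily gives $4N$ groups with masses in $[\alpha,2\alpha)$. Do the same for the columns.

Keep any $2N$ column groups. Keep $2N$ row groups that together carry at most half of $x^TA^0y$. Zeroing these rows of $A^0$ gives the background. $\square$

**Lemma 4.2.** Run an algorithm on a random non-negative input, and condition on information that determines its output. Suppose that, conditionally, $x^TAy$ has mean $\bar m$ and is a constant plus a sum of independent variables in $[0,\sigma/20]$. Suppose these variables can be split into $L$ groups, each with total variance at least $\sigma^2$. If $L\sigma>\epsilon\bar m$, the conditional failure probability is at least $10^{-L}$.

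*Proof.* By Fact A.6, each group exceeds its mean by at least $\sigma$ with probability at least $0.158-1/20>1/10$. The same holds for falling below its mean by at least $\sigma$. So each of the events $x^TAy\ge\bar m+L\sigma$ and $x^TAy\le\bar m-L\sigma$ has probability at least $10^{-L}$. Since
$$(1+\epsilon)(\bar m-L\sigma)<(1-\epsilon)(\bar m+L\sigma),$$
the output is wrong throughout one of these events. $\square$

### 4.1 Proofs of Theorem 1.1(b) and Corollary 1.2

*Proof of Theorem 1.1(b).* For the upper bound, stop the algorithm of part (a) after $O(K(m/2))$ queries. Then use (4) and $L\le K(m)$.

For the lower bound we may assume $K(m)>2^{20}L$. Put $k=K(m)-1$ and $N=\lfloor k/2^{16}\rfloor\ge16L$. Then $\mathcal E_k(m)>\epsilon m$, and in particular $W_k>0$. Suppose that the amplified algorithm makes at most $N/4$ queries.

Take the grid and background of Lemma 4.1, and sort the groups by decreasing mass. Let $w^*$ be the weight of cell $(N,N)$. The upper left $N\times N$ subgrid has weights at least $w^*$. The lower right one has weights in $[w,w^*]$.

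**Case 1: $L^2w^*>4\epsilon m$.** Choose $L$ row groups and $L$ column groups of the upper left subgrid uniformly at random, and fill their $L^2$ cells. The value rises by more than $4\epsilon m$. As $\epsilon\le1/2$, no answer is correct for both this matrix and the background.

Fix the algorithm's coins and run it on the background. Each successively chosen group avoids its queries with probability at least $1-\frac{N/4}{N-L}\ge2/3$. So the two executions coincide with probability at least $(4/9)^L$. The algorithm therefore fails on the random matrix with probability at least $(1-100^{-L})(4/9)^L>100^{-L}$, a contradiction.

**Case 2: $L^2w^*\le4\epsilon m$.** Here $L^2W_k/k^2=64(N/k)^2L^2w<\epsilon m/2$. So the first term of $\mathcal E_k(m)$ exceeds $\epsilon m/2$, that is,
$$LW_k\min\{m,W_k\}>k^2\epsilon^2m^2/4.\tag{10}$$
Put $\pi=\min\{1/2,\ m/(N^2w)\}$. In the lower right subgrid, fill each cell of weight $u$ independently with probability $\pi w/u$. A cell contributes mean $\pi w$ and variance at least $\pi w^2/2$. The expected value of $x^TAy$ is at most $2m$.

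Condition on the coins and the revealed cells. By Markov's inequality, the conditional mean is at most $4m$ with probability at least $1/2$. At least $N^2/2$ cells are unrevealed, and they keep their independent distributions. Split them into $L$ groups of at least $N^2/(4L)$ cells. Each group has variance at least $\sigma^2:=N^2\pi w^2/(8L)$.

Since $N^2\pi w\ge\min\{m,W_k\}/128$, inequality (10) gives
$$L^2\sigma^2\ge\frac{LW_k\min\{m,W_k\}}{2^{16}N^2}>2^{14}\epsilon^2m^2.$$
Thus $L\sigma>128\epsilon m$, and each of these cells has weight at most $4\epsilon m/L^2<\sigma/20$. By Lemma 4.2, the failure probability is at least $10^{-L}/2>100^{-L}$, again a contradiction.

Hence $Q=\Omega(N)=\Omega(K(m))$. $\square$

*Proof of Corollary 1.2.* Let $B=n\sqrt{\rho/m}\,(\sqrt L/\epsilon+L/\sqrt\epsilon)$. The upper bound follows from (2), or from reading all $n$ rows.

If $K(m)\le n/2$, then $W_{K(m)}\ge\rho n^2/4\ge m$, and the definition of $K$ gives $K(m)\ge B/4$. So $Q\ge c\min\{n,B\}-L$ for a universal $c>0$. For small $c_0$ we have $B\ge L/\sqrt{c_0}\ge2L/c$. This proves the lower bound when $L\le cn/2$.

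If $L>cn/2$, increase $\delta$ to $e^{-\lfloor cn/2\rfloor}$. This makes the problem easier, and the previous case gives $Q=\Omega(n)$ for large $n$. For bounded $n$, one query is necessary, since no answer approximates both $m$ and $\rho n^2$.

For graphs, apply the upper bound to the adjacency matrix. For the lower bound, regard a $0/1$ matrix of order $\lfloor n/2\rfloor$ as a bipartite graph, decreasing $c_0$ if necessary. $\square$

### 4.2 Proofs of Theorems 1.3(b) and 1.4(b)

*Proof of Theorem 1.3(b).* The median of $O(L)$ runs of part (a) gives the upper bound.

Put $B=nL/(\epsilon\sqrt m)$. The hypotheses give $L/\epsilon^2\le B\le n$. Choose a small constant $a>0$, and then take $c_0$ small in terms of $a$. The constants hidden below do not depend on $a$. The integer $N=\lfloor aB\rfloor$ lies between $4L$ and $n/2$.

Take an $N\times N$ grid whose groups have size $\lfloor n/(2N)\rfloor$, and put $m$ ones in the rows outside it. Choose $L$ row groups uniformly at random. For each column group, call its $L$ cells in the chosen rows a *strip*. A strip has weight $u=\Theta(\epsilon^2m/(a^2L))$. Fill each strip independently with probability
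$$\pi=\frac m{Nu}=\Theta\left(\frac{a\sqrt m}{\epsilon n}\right)\le\frac12.$$
The expected value of the matrix is $2m$.

Suppose an amplified non-adaptive algorithm makes at most $N/4$ queries. With probability at least $(2/3)^L$ it queries no chosen row, and this event is independent of which strips are filled. On this event, condition on the coins, the chosen rows and the revealed strips. The conditional mean is at most $4m$ with probability at least $1/2$.

Split the unrevealed strips into $L$ groups of at least $N/(2L)$ strips. Each group has variance at least $\sigma^2:=mu/(4L)$. By the choice of constants,
$$L\sigma=\Theta(\epsilon m/a)>4\epsilon m,\qquad u/\sigma=\Theta(\epsilon/a)\le1/20.$$
Lemma 4.2 gives failure probability at least $15^{-L}/2>100^{-L}$, a contradiction. $\square$

*Proof of Theorem 1.4(b).* Assume $K_0(m)>128$. Put $k=K_0(m)-1$ and $N=\lfloor k/32\rfloor\ge4$. Since $W_k>k^2m$, Lemma 4.1 gives an $N\times N$ subgrid with cell weights above $16m$.

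Starting from the background, fill one uniformly random cell. The output must lie in this cell with probability at least $16/17-2/3>1/4$. On the background, the algorithm meets the cell with probability at most $Q_0/N$, and outputs a pair in it with probability at most $1/N^2$. The two executions agree until the cell is met. Hence $Q_0/N+1/N^2>1/4$, so $Q_0=\Omega(K_0(m))$. $\square$

## 5 Conclusion and discussion

For non-negative inputs, the tail masses $X_k$ and $Y_k$ determine the query cost of both estimation and sampling.

**Signed inputs.** Bishnu et al. ask about matrices with entries of both signs. Theorems 1.1(a) and 1.3(a) handle estimation when the error is measured against $|x|^T|A||y|$. If a bound $m^*\le\kappa|x^TAy|$ is known, running them with accuracy $\epsilon/\kappa$ gives relative error $\epsilon$.

**Open questions.**

* Can induced degree queries alone achieve the dependence on $\delta$ in Corollary 1.2? Theorem 1.3(a) covers constant $\delta$.
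* Can the guarantee of Theorem 3.1 be achieved in polynomial time?

## Appendix A: Probability results

Below, $C$ denotes a universal constant.

**Fact A.1 (Chernoff bounds and medians).** Let $\bar U$ be the average of $h$ independent, identically distributed variables in $[0,b]$ with mean $\mu$.

(a) $\Pr[\bar U<\mu/2]\le e^{-h\mu/(8b)}$.

(b) $\Pr[\bar U>2\mu+bs/h]\le e^{-s}$ for $s>0$.

(c) If $2L+1$ independent events each have probability at most $\eta$, a majority of them occur with probability at most $(4\eta)^{L+1}$.

**Fact A.2 (Matrix Bernstein with intrinsic dimension).** Let $\zeta_1,\dots,\zeta_h$ be independent, identically distributed vectors with $\|\zeta_a\|^2\le\beta$, where $\beta\ge1$. Suppose $V=\mathbb E\zeta_a\zeta_a^T\preceq I$ and $\mathrm{tr}\,V\le R$. If $h\ge C\beta\ln(2+R)$, then $\frac1h\sum_a\zeta_a\zeta_a^T\succeq V-I/2$ with probability at least $2/3$.

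This is [T, Theorem 7.7.1] for the centered matrices $(V-\zeta_a\zeta_a^T)/h$, whose eigenvalues are at most $1/h$. Their total variance is dominated by $(\beta/h)(V+e_1e_1^T)$. That matrix has norm at most $2\beta/h$ and intrinsic dimension at most $R+1$. The failure probability is therefore at most $4(R+1)e^{-\Omega(h/\beta)}$.

**Fact A.3 (Empirical processes; see [BLM, Chapters 11 and 12]).** Let $U_1,\dots,U_k$ be independent copies of a finitely supported random vector $U$. For a class of functions $\psi$, let $\Delta=\sup_\psi|\frac1k\sum_r\psi(U_r)-\mathbb E\psi(U)|$.

(a) (Symmetrization and contraction.) Let $\phi$ be $\ell$-Lipschitz with $\phi(0)=0$. If every function has the form $\psi(U)=\phi(w^TU)$ with $\|w\|\le2$, then $\mathbb E\Delta\le C\ell\sqrt{\mathbb E\|U\|^2/k}$.

(b) (Talagrand–Bousquet.) If every $\psi(U)$ lies in $[0,T]$ and has variance at most $v$, then $\Delta\le C(\mathbb E\Delta+\sqrt{vs/k}+Ts/k)$ with probability at least $1-e^{-s}$.

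**Fact A.4 ([LM, Theorem 1]).** Let a random vector have covariance $\Sigma$, and let $L\ge1$. From $h\ge CL$ independent samples, and without knowing $\Sigma$, one can estimate its mean within Euclidean distance $C(\sqrt{\mathrm{tr}\,\Sigma/h}+\sqrt{\|\Sigma\|L/h})$ with probability at least $1-e^{-L}$.

**Fact A.5 ([H]).** Given a coin of unknown bias $z\le1/4$, one can simulate a coin of bias exactly $2z$ with at most $C$ tosses in expectation.

**Fact A.6 (Berry–Esseen).** Consider a sum of independent variables in $[0,b]$ with total variance $s^2>0$. After centering and dividing by $s$, its distribution function is uniformly within $b/s$ of the standard normal one.
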